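\documentclass{article}
\usepackage{times,amsmath,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[square]{natbib}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof that Auxiliary Instrumental Sets\\
Subsume the General Half-Trek Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Pearl and Bareinboim showed that, in an acyclic linear structural equation model, repeated use of auxiliary instrumental sets identifies every coefficient that the general half-trek criterion identifies. We give a short proof from the structural equations alone, including the fact that the resulting linear systems are generically nonsingular. Earlier proofs of nonsingularity expand a determinant and control the cancellations among its terms. We instead drive the model with one noise source per instrument. The matrix of the system then becomes a product of two square matrices, each of which is the identity at one end of a one-parameter family of models. The proof needs neither Wright's rules, nor the Cauchy--Binet formula, nor the Gessel--Viennot--Lindstr\"om lemma. We also indicate its uses in z-identification and model testing.
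\end{abstract}

\section{Introduction}

A linear structural equation model (SEM) expresses each observed variable as a weighted sum of its direct causes plus an error,
\begin{equation}\label{eq:sem}
v=\sum_{w\to v}\lambda_{wv}\,w+u_v .
\end{equation}
The coefficients form a matrix $\Lambda$, and the errors form a centered normal vector $U$ with covariance matrix $\Omega$. We consider \emph{semi-Markovian} models, in which errors may be correlated but there are no causal cycles. The \emph{identification} problem asks which coefficients can be recovered from the covariance matrix $\Sigma$ of the observed variables.

Graphical methods for this problem include instrumental sets \citep{BP02}, the half-trek criterion \citep{FDD12}, and its refinement to subsets of a node's incoming edges, the general half-trek criterion or g-HTC \citep{C15}. \citet{CPB16}, henceforth CPB, strengthened instrumental sets by subtracting known direct effects from the candidate instruments. Their main theorem states that iterating this step identifies everything the g-HTC does. It is Theorem~\ref{thm:main} below, and our purpose is to prove it more simply.

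A complete proof must produce linear equations for the unknown coefficients and show that they have a unique solution. CPB obtain the equations by extending Wright's rules to an augmented graph and pairing off paths that cancel. For uniqueness, which is the harder part, they rely on \citet{BP02}. Other routes to uniqueness are known. \citet[Lemma~2]{FDD12} expand the determinant over systems of treks and show that a shortest system contributes a monomial that cannot cancel, an argument recently reused by \citet{HSRDG26}. \citet{STD10} expand minors of $\Sigma$ by the Cauchy--Binet formula and apply the Gessel--Viennot--Lindstr\"om lemma to the left and right factor of each term. \citet{KCB19} bring auxiliary variables within reach of that lemma by building a flow graph.

We replace these expansions by a substitution (Lemma~\ref{lem:rank}). If all errors are made from only $k$ independent sources, then the covariance matrix between $k$ instruments and $k$ causes is a product of two $k\times k$ matrices. It suffices to make each factor nonsingular \emph{separately}, and disjoint paths let us make either one the identity. The rest of the proof consists of two short observations about the graph. No cited result is used.

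The closest earlier arguments are that of \citet{STD10} and its extension to subgraphs by \citet[Theorem~6.4]{SD25}. From this line of work we take the ideas of treating left and right sides separately, of reading a bidirected edge as a shared source, and of setting unused parameters to zero. To our knowledge, the family \eqref{eq:family}, which leaves nothing to expand, is new. Viewing auxiliary variables as combinations of errors follows the use of residuals as instruments by \citet{HT83}; see also \citet{CKB17} and, for the half-trek criterion, \citet{MSD26}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:aux} proves a graphical criterion for auxiliary instrumental sets, and Section~\ref{sec:htc} deduces the main theorem. Section~\ref{sec:further} gives other uses of the argument. The two graphical observations are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

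The graph $G=(V,D,B)$ of the model has one node per variable, an acyclic set $D$ of directed edges, and a set $B$ of bidirected edges. We have $\lambda_{wv}=0$ unless $w\to v$, and for $w\ne v$ we have $\Omega_{wv}=0$ unless $w\leftrightarrow v$. We write $Pa(v)$ for the parents of $v$, $Sib(v)$ for its neighbors along bidirected edges, and $Inc(v)$ for the directed edges into $v$. For $E\subseteq D$, the set of tails is $Ta(E)$, the vector of coefficients is $\lambda_E$, and $G_E$ is $G$ with $E$ deleted. Covariance is written $\sigma(\cdot,\cdot)$.

Solving \eqref{eq:sem} in topological order expresses each variable as a linear combination of errors, with weights polynomial in $\Lambda$. So every covariance is a polynomial in the free entries of $\Lambda$ and $\Omega$. The parameter space is the open set on which $\Omega$ is positive definite, but the same polynomials give the covariances when $\Omega$ is singular. A statement holds \emph{generically} if it holds outside the zero set of a nonzero polynomial, and hence for almost all parameters. As usual for these criteria, identification is meant generically: a coefficient is \emph{identified} if it generically equals a rational function of $\Sigma$.

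A \emph{path} has no repeated nodes and may consist of a single node. It is \emph{unblocked} if no two consecutive edges both have an arrowhead at their common node. An unblocked path from $z$ to $x$ thus consists of two directed paths,
\[
\underbrace{z\leftarrow\cdots\leftarrow a}_{\text{left side}}
\qquad\text{and}\qquad
\underbrace{b\to\cdots\to x}_{\text{right side}},
\qquad\text{where } a=b \text{ or } a\leftrightarrow b .
\]
Either side may be a single node. We call $a$ and $b$ the \emph{tops} of the two sides.

\begin{mydef}
A \emph{half-trek} from $z$ is an unblocked path whose left side is the single node $z$, that is, one that does not begin with an edge of $Inc(z)$. The set of nodes reached by half-treks from members of $Z$ is $htr(Z)$; it contains $Z$.
\end{mydef}

\begin{mydef}
Unblocked paths $\pi_1,\dots,\pi_k$ have \emph{no sided intersection} if their left sides are pairwise node-disjoint and their right sides are pairwise node-disjoint.
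\end{mydef}

\begin{mydef}[Simple Instrumental Set]\label{def:is}
Let $E=\{x_1\to y,\dots,x_k\to y\}$. A set of $k$ nodes $z_1,\dots,z_k$ is a \emph{simple instrumental set} for $E$ if
\begin{enumerate}[(i)]
\item each $z_i$ is independent of $y$ in the model with $E$ deleted, and
\item there are unblocked paths from $z_i$ to $x_i$, $i=1,\dots,k$, with no sided intersection.
\end{enumerate}
\end{mydef}

\section{Auxiliary Variables}\label{sec:aux}

Consider a reduced form of CPB's opening example:
\begin{equation}\label{eq:example}
w\to z\to x\to y,\qquad w\leftrightarrow y,\qquad x\leftrightarrow y .
\end{equation}
The path $z\leftarrow w\leftrightarrow y$ prevents $z$ from being a simple instrument for $x\to y$. Once $\lambda_{wz}$ is known, however, we can form $z^*=z-\lambda_{wz}w$. This variable equals $u_z$, which is uncorrelated with $y-\lambda_{xy}x=u_y$. Hence $\lambda_{xy}=\sigma(z^*,y)/\sigma(z^*,x)$ whenever the denominator is nonzero.

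In general, for a node $v$ and a set $F$ of directed edges, put
\begin{equation}\label{eq:aux}
v^F\;=\;v-\sum_{(w\to v)\in F}\lambda_{wv}\,w
\;=\;u_v+\sum_{(w\to v)\in D\setminus F}\lambda_{wv}\,w .
\end{equation}
We reserve $K$ for a set of edges with known coefficients, and write $K_z=K\cap Inc(z)$ and $z^*=z^K$.

\begin{mydef}[Auxiliary Instrumental Set]
The \emph{augmented model}, with graph $G^{K+}$, has a new node $z^*$ for every $z$ with $K_z\ne\emptyset$. Its incoming edges are $z\to z^*$, with coefficient $1$, and $w\to z^*$, with coefficient $-\lambda_{wz}$, for each $(w\to z)\in K_z$. If $K_z=\emptyset$, then $z^*$ is the node $z$. A set $Z\subseteq V$ is an \emph{auxiliary instrumental set} for $E$ given $K$ if $\{z^*:z\in Z\}$ is a simple instrumental set for $E$ in the augmented model.
\end{mydef}

The example used a vanishing covariance and a nonvanishing denominator. The first lemma generalizes the former.\footnote{Lemmas~\ref{lem:sep} and~\ref{lem:htc} are proved in the Appendix.}

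\begin{lemma}\label{lem:sep}
Let $F\subseteq Inc(z)$ and $E\subseteq Inc(y)$. If $G_{E\cup F}$ has no unblocked path between $z$ and $y$, then $\sigma(z^F,y^E)=0$ for all parameter values.
\end{lemma}

The second lemma generalizes the latter and is the main step.

\begin{lemma}\label{lem:rank}
For $i=1,\dots,k$, let $\pi_i$ be an unblocked path from $z_i$ to $x_i$ that does not begin with an edge of $K_{z_i}$. If these paths have no sided intersection, then the $k\times k$ matrix $A=[\sigma(z_i^*,x_j)]$ is generically invertible.
\end{lemma}

\begin{proof}
Since $\det A$ is a polynomial, it suffices to find one point where it is nonzero, and $\Omega$ may be singular at that point. Let $a_i$ and $b_i$ be the tops of the left and right sides of $\pi_i$. Let $L$ and $R$ be the $V\times V$ adjacency matrices of the union of the left sides and of the union of the right sides. Take independent standard normal variables $\xi_1,\dots,\xi_k$, and for real $t$ set
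\begin{equation}\label{eq:family}
\Lambda=(1-t)L+tR,\qquad
U=\sum_{i=1}^k \xi_i\,\bigl((1-t)\,e_{a_i}+t\,e_{b_i}\bigr),
\end{equation}
where $e_v$ is the unit vector of node $v$. This choice respects $G$, because $\xi_i$ enters only the errors of $a_i$ and $b_i$, and either $a_i=b_i$ or $a_i\leftrightarrow b_i$. Every variable is now linear in $\xi$, so
\[
(z_1^*,\dots,z_k^*)^\top=P(t)\,\xi,\qquad
(x_1,\dots,x_k)^\top=Q(t)\,\xi,\qquad
A=P(t)\,Q(t)^\top,
\]
where $P$ and $Q$ are $k\times k$ matrices of polynomials in $t$.

At $t=1$, the only nonzero coefficients are the $1$'s along the disjoint right sides, and the only nonzero errors are $u_{b_i}=\xi_i$. Each right side copies $\xi_i$ from its top to its end. Thus $x_i=\xi_i$, and $Q(1)=I$.

At $t=0$, the left sides give $z_i=\xi_i$ in the same way. An edge into $z_i$ with nonzero coefficient must then be the first edge of $\pi_i$, which is not in $K_{z_i}$. Thus $z_i^*=z_i$, and $P(0)=I$.

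So $\det P$ and $\det Q$ are nonzero polynomials in $t$, and their product $\det A$ is nonzero for all but finitely many $t$.
\end{proof}

Overlaps between a left side and a right side need no attention. For instance, the paths $p\leftrightarrow q\to r$ and $q\leftrightarrow p$ cross one bidirected edge in opposite directions, and with $K=\emptyset$ they give
\[
P=\begin{pmatrix}1-t&t\\ t&1-t\end{pmatrix},\qquad
Q=\begin{pmatrix}t^2&t(1-t)\\ 1-t&t\end{pmatrix},\qquad
\det A=-t(1-2t)^2 .
\]

Together, the two lemmas yield a criterion that can be checked in $G$.

\begin{theorem}\label{thm:aux}
Let $E=\{x_1\to y,\dots,x_k\to y\}$ and $Z=\{z_1,\dots,z_k\}$. Suppose that
\begin{enumerate}[(a)]
\item for each $i$, the graph $G_{E\cup K_{z_i}}$ has no unblocked path between $z_i$ and $y$, and
\item $G$ has unblocked paths $\pi_i$ from $z_i$ to $x_i$ with no sided intersection, where $\pi_i$ does not begin with an edge of $K_{z_i}$.
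\end{enumerate}
Then $Z$ is an auxiliary instrumental set for $E$ given $K$, and generically
\begin{equation}\label{eq:solve}
\lambda_E=A^{-1}c,\qquad\text{where } A_{ij}=\sigma(z_i^*,x_j)\text{ and } c_i=\sigma(z_i^*,y).
\end{equation}
This expression is a rational function of $\Sigma$ and $\lambda_K$.
\end{theorem}

\begin{proof}
By (a) and Lemma~\ref{lem:sep}, $\sigma(z_i^*,\,y-\sum_j\lambda_{x_jy}x_j)=0$ for each $i$. That is, $A\lambda_E=c$ for all parameter values. By (b) and Lemma~\ref{lem:rank}, $A$ is generically invertible. By \eqref{eq:aux}, the entries of $A$ and $c$ are polynomials in $\Sigma$ and $\lambda_K$.

It remains to check Definition~\ref{def:is} in the augmented model. Deleting $E$ sets $\lambda_E=0$ and hence $c=0$, which gives (i) by normality. For (ii), prefix the edge $z_i^*\leftarrow z_i$ to $\pi_i$ whenever $z_i^*$ is a new node.
\end{proof}

This is CPB's Theorem~1, except that the last clause of (b) is not stated there. The clause cannot be dropped. Take $z\leftarrow x\to y$ with $x\leftrightarrow y$, and let $K=\{x\to z\}$, $E=\{x\to y\}$ and $Z=\{z\}$. All the other hypotheses hold, yet replacing $\lambda_{xy}$ by $\lambda_{xy}+\delta$ and $u_y$ by $u_y-\delta u_x$ changes no observed variable. Half-treks satisfy the clause automatically, so it places no restriction on the main theorem.

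\section{Auxiliary Instrumental Sets and the Half-Trek Criterion}\label{sec:htc}

We now recall the criterion of \citet{C15} and show that every application of it is an application of Theorem~\ref{thm:aux}.

\begin{mydef}[General Half-Trek Criterion]\label{def:htc}
A set $Z$ satisfies the \emph{g-HTC} for $E\subseteq Inc(y)$ if
\begin{enumerate}[(i)]
\item $|Z|=|E|$,
\item $Z$ contains neither $y$ nor a member of $Sib(y)$,
\item there are half-treks with no sided intersection that match $Z$ to $Ta(E)$, and
\item $htr(Z)$ contains no member of $Pa(y)\setminus Ta(E)$.
\end{enumerate}
\end{mydef}

For $z\in Z$, let $E_{zy}$ consist of those edges of $Inc(z)$ that lie on a half-trek from $y$ to $z$, or on an unblocked path between $z$ and $Pa(y)\setminus Ta(E)$. Put $N(Z,E)=\bigcup_{z\in Z}E_{zy}$. The set $Z$ may be used for $E$ once the edges of $N(Z,E)$ have been identified.\footnote{Following \citet{C15}, we count only edges into $z$. CPB's wording also counts the other edges of these paths. Enlarging $N(Z,E)$ only strengthens the hypotheses of Lemma~\ref{lem:htc} and Theorem~\ref{thm:main}, so that reading is covered too.} Both methods therefore proceed in rounds, each round drawing on the earlier ones.

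\begin{mydef}[g-HT and Aux-IS Identifiability]
Consider sequences $E_1,\dots,E_m=E$ in which each $E_j$ is a set of edges with a common head, and write $E_{<j}=E_1\cup\dots\cup E_{j-1}$, so that $E_{<1}=\emptyset$. The set $E$ is
\begin{enumerate}[(i)]
\item \emph{g-HT identifiable} if, for some such sequence, each $E_j$ has a set $Z_j$ satisfying the g-HTC with $N(Z_j,E_j)\subseteq E_{<j}$;
\item \emph{aux-IS identifiable} if, for some such sequence, each $E_j$ is identified through \eqref{eq:solve} by an auxiliary instrumental set given a subset of $E_{<j}$.
\end{enumerate}
\end{mydef}

In particular, the first round in (ii) uses a simple instrumental set in $G$ itself. The next lemma converts a round of the first kind into a round of the second.

\begin{lemma}\label{lem:htc}
If $Z$ satisfies the g-HTC for $E$ and $K\supseteq N(Z,E)$, then $Z$, suitably numbered, satisfies conditions (a) and (b) of Theorem~\ref{thm:aux}.
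\end{lemma}

\begin{theorem}[CPB, Theorem 2]\label{thm:main}
In a semi-Markovian linear SEM, every g-HT identifiable set of edges is aux-IS identifiable.
\end{theorem}

\begin{proof}
Keep the same sets $E_j$ and $Z_j$, and use induction on $j$. Suppose the coefficients of $E_{<j}$ are identified, and take $K=N(Z_j,E_j)\subseteq E_{<j}$. By Lemma~\ref{lem:htc} and Theorem~\ref{thm:aux}, $Z_j$ is an auxiliary instrumental set for $E_j$ given $K$, and \eqref{eq:solve} generically expresses $\lambda_{E_j}$ as a rational function of $\Sigma$ and $\lambda_K$. Substitute the formulas already found for $\lambda_K$. Since finitely many generic statements hold together generically, this identifies $\lambda_{E_j}$.
\end{proof}

In example \eqref{eq:example}, the first round has $E_1=\{w\to z\}$ and $Z_1=\{w\}$. The second has $E_2=\{x\to y\}$ and $Z_2=\{z\}$. The half-trek $y\leftrightarrow w\to z$ gives $N(Z_2,E_2)=E_1$, and the proof returns the instrument $z-\lambda_{wz}w$.

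\section{Further Applications}\label{sec:further}

The same two lemmas account for the other uses of auxiliary variables that CPB describe. In z-identification, an experiment may reveal the coefficients of a set $K_y$ of edges into $y$, disjoint from $E$. Apply Lemma~\ref{lem:sep} with $E\cup K_y$ in place of $E$. Condition (a) then needs to hold only after $K_y$ has also been deleted, and \eqref{eq:solve} holds with $c_i=\sigma(z_i^*,y^*)$. These are the quasi-instruments of CPB and \citet{CKB17}, in the case without conditioning.

For model testing, one wants to know when the model forces $\sigma(z^*,v)=0$. If $G_{K_z}$ has no unblocked path between $z$ and $v$, it does, by Lemma~\ref{lem:sep} with $E=\emptyset$. If there is such a path, it does not, by Lemma~\ref{lem:rank} with $k=1$. This recovers both directions of CPB's Lemma~2.

Finally, Lemma~\ref{lem:rank} remains true when $G$ has directed cycles. In \eqref{eq:family}, $\det(I-\Lambda)$ equals $1$ at $t=0$ and at $t=1$. Hence $P$ and $Q$ are rational in $t$ and defined at both points, and the proof goes through with rational functions in place of polynomials. Taking each $K_{z_i}$ to be $Inc(z_i)$ or $\emptyset$ gives the invertibility lemma behind the half-trek criterion \citep[Lemma~2]{FDD12}. Our proof of Lemma~\ref{lem:sep} does use acyclicity, and like CPB we state the theorems for that case only.

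\section{Conclusion}

Auxiliary instrumental sets subsume the g-HTC for two reasons. The edges that the g-HTC requires to be known are enough to separate the errors in each instrument from the errors left in the outcome, which gives the linear equations. The absence of sided intersections lets $k$ noise sources be copied either to the instruments or to the causes, which makes the equations generically nonsingular. Both facts can be read directly from the structural equations.

\section{Appendix}

\noindent\textbf{Lemma~\ref{lem:sep}.}
\emph{Let $F\subseteq Inc(z)$ and $E\subseteq Inc(y)$. If $G_{E\cup F}$ has no unblocked path between $z$ and $y$, then $\sigma(z^F,y^E)=0$ for all parameter values.}

\begin{proof}
Let $S$ and $T$ be the sets of ancestors of $z$ and of $y$ in $G_{E\cup F}$, where a node counts as its own ancestor. They are disjoint, since the topologically last common ancestor would be the top of an unblocked path between $z$ and $y$. A bidirected edge between $S$ and $T$ would also complete such a path. Hence the errors of $S$ are uncorrelated with the errors of $T$.

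Since $y\notin S$, no node of $S\setminus\{z\}$ has lost an incoming edge. By acyclicity, all parents in $G$ of such a node therefore lie in $S\setminus\{z\}$. So do the parents of $z$ that remain in the last expression of \eqref{eq:aux} for $z^F$. Repeated substitution of \eqref{eq:sem} thus writes $z^F$ as a linear combination of the errors of $S$. By symmetry, $y^E$ is a linear combination of the errors of $T$.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:htc}.}
\emph{If $Z$ satisfies the g-HTC for $E$ and $K\supseteq N(Z,E)$, then $Z$, suitably numbered, satisfies conditions (a) and (b) of Theorem~\ref{thm:aux}.}

\begin{proof}
Items (i)--(iv) refer to Definition~\ref{def:htc}. Condition (b) follows from (i) and (iii), since a half-trek from $z$ never begins with an edge of $Inc(z)$.

For (a), let $\pi$ be an unblocked path from $z\in Z$ to $y$ that avoids $E$. By (ii) it has at least one edge. We show that its first edge lies in $E_{zy}\subseteq K_z$. If $\pi$ ends with an edge $p\to y$, then $p\in Pa(y)\setminus Ta(E)$. By (iv), the part of $\pi$ from $z$ to $p$ is not a half-trek. It therefore begins with an edge of $Inc(z)$, and this edge lies in $E_{zy}$. Otherwise $\pi$, read backwards, is a half-trek from $y$ to $z$. By (ii) it is not a single bidirected edge, so it reaches $z$ along an edge of $Inc(z)$, which again lies in $E_{zy}$.
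\end{proof}

\begin{thebibliography}{99}

\bibitem[Brito and Pearl(2002)]{BP02}
C.~Brito and J.~Pearl. Generalized instrumental variables. In \emph{Proceedings of UAI}, pages 85--93, 2002.

\bibitem[Chen(2015)]{C15}
B.~Chen. Decomposition and identification of linear structural equation models. arXiv:1508.01834, 2015. See also: Identification and overidentification of linear structural equation models. In \emph{Advances in Neural Information Processing Systems 29}, pages 1587--1595, 2016.

\bibitem[Chen et~al.(2016)]{CPB16}
B.~Chen, J.~Pearl, and E.~Bareinboim. Incorporating knowledge into structural equation models using auxiliary variables. In \emph{Proceedings of IJCAI}, pages 3577--3583, 2016. arXiv:1511.02995.

\bibitem[Chen et~al.(2017)]{CKB17}
B.~Chen, D.~Kumor, and E.~Bareinboim. Identification and model testing in linear structural equation models using auxiliary variables. In \emph{Proceedings of ICML}, pages 757--766, 2017.

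\bibitem[Foygel et~al.(2012)]{FDD12}
R.~Foygel, J.~Draisma, and M.~Drton. Half-trek criterion for generic identifiability of linear structural equation models. \emph{Annals of Statistics}, 40(3):1682--1713, 2012.

\bibitem[Hausman and Taylor(1983)]{HT83}
J.~A. Hausman and W.~E. Taylor. Identification in linear simultaneous equations models with covariance restrictions: an instrumental variables interpretation. \emph{Econometrica}, 51(5):1527--1549, 1983.

\bibitem[Hochsprung et~al.(2026)]{HSRDG26}
T.~Hochsprung, N.~Sturma, J.~Runge, M.~Drton, and A.~Gerhardus. Identifying direct causal effects in latent factor models by accounting for unidentified parents. arXiv:2605.28105, 2026.

\bibitem[Kumor et~al.(2019)]{KCB19}
D.~Kumor, B.~Chen, and E.~Bareinboim. Efficient identification in linear structural causal models with instrumental cutsets. In \emph{Advances in Neural Information Processing Systems 32}, 2019. arXiv:1910.13493.

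\bibitem[Mareis et~al.(2026)]{MSD26}
L.~Mareis, N.~Sturma, and M.~Drton. Semiparametric inference for half-trek estimators in linear structural equation models. arXiv:2606.26931, 2026.

\bibitem[Sturma and Drton(2025)]{SD25}
N.~Sturma and M.~Drton. Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170, 2025.

\bibitem[Sullivant et~al.(2010)]{STD10}
S.~Sullivant, K.~Talaska, and J.~Draisma. Trek separation for Gaussian graphical models. \emph{Annals of Statistics}, 38(3):1665--1685, 2010.

\end{thebibliography}
\end{document}
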